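# The Exact Minimax Rate of Bregman Proximal Point Algorithms with Smooth Strongly Convex Kernels

Claude

*Autonomous unpublished manuscript*

We determine the smallest worst-case error that can be reached with $n$ exact Bregman proximal steps on a convex function. The kernel is $\mu$-strongly convex with an $L$-Lipschitz gradient in the Euclidean norm, and the worst case is taken over all such kernels and all dimensions. For parameters $c_1,\dots,c_n$ and initial Bregman distance $R$, this error is exactly $R/A_n$, where
$$A_0=0,\qquad A_k=A_{k-1}+c_k+\sqrt{c_k(2A_{k-1}+c_k)/\kappa},\qquad \kappa=L/\mu .$$
A new algorithm attains this value. The matching lower bound holds in large dimension for randomized methods that know the kernel. Consequently, an estimate stated by Hamdi, Noor and Mukheimer is attainable over this class of kernels if and only if $\kappa\le 2$. For a constant parameter we also find, up to absolute constants, the worst-case number of steps needed to reach a sharp minimum.

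## 1. Introduction

This paper has two aims. The first is to decide how much Güler's acceleration [2] can gain when the quadratic proximal term is replaced by a Bregman distance, as proposed by Hamdi, Noor and Mukheimer [1]. The momentum rule of [1] contains the condition number $\kappa$ of the kernel, but its main estimate does not. We find the exact minimax error for every $\kappa$, every number of steps and every sequence of proximal parameters, with no restriction on the dimension. To our knowledge this value was known only for quadratic kernels [5]. For $\kappa>1$ it is smaller than both the classical bound [3] and the accelerated bound [4], so we give a new algorithm as well as a lower bound. The second aim is to quantify finite convergence at sharp minima, which is also considered in [1].

## 2. Preliminaries

We study the problem
$$f_*:=\min\{f(x):x\in\mathbb R^d\},\tag{2.1}$$
where $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed, proper and convex, with a nonempty set $X^*$ of minimizers. The norm is Euclidean. Superscripts number the iterates, and subscripts on vectors denote coordinates.

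For $0<\mu\le L$, let $\mathcal H(\mu,L)$ be the class of $\mu$-strongly convex functions $h:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. This is the product $LL^*$ of [1, Algorithm 4.1], if $L^*$ is read as the Lipschitz constant of $\nabla h^*$. The *Bregman distance* and the *Bregman proximal mapping* are
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad Q_c(y)=\arg\min_x\{f(x)+c^{-1}D_h(x,y)\}.\tag{2.2}$$
Given a starting point $x^0$ and positive parameters $c_k$, we write
$$R_f=\min_{x\in X^*}D_h(x,x^0),\qquad \sigma_n=\sum_{k=1}^nc_k,\qquad \gamma_n=\sum_{k=1}^n\sqrt{c_k}.$$

For the iteration $x^k=Q_{c_k}(x^{k-1})$ of [6, 7], Chen and Teboulle [3] proved
$$f(x^n)-f_*\le R_f/\sigma_n .\tag{2.3}$$
An example showing that (2.3) is tight for this particular iteration is given in [8]. For an accelerated scheme with a free parameter $\alpha>0$, denoted there by $A$, Theorem 4.3 of [1] asserts
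$$f(x^n)-f_*\le\frac{4\,\bigl(f(x^0)-f_*+\alpha R_f\bigr)}{\alpha\,\gamma_n^2}.\tag{2.4}$$
Yan and He [4, Theorem 4.1] analyzed another scheme under a triangle scaling condition. On $\mathcal H(\mu,L)$ their bound tends, as $\alpha\to\infty$, to
$$4\kappa R_f/\gamma_n^2.\tag{2.5}$$

For $\kappa=1$, Güler's second method [2], extended to variable parameters in [9, 10], was proved exactly optimal by Jang, Das Gupta and Ryu [5]; see also [11]. For nonquadratic kernels, the closest lower bounds we know concern gradient oracles and relatively smooth objectives. They are due to Dragomir, Taylor, d'Aspremont and Bolte [12] and to Aguirre and Ostrovskii [13]. Both are of order $1/n$, and neither prescribes a finite condition number.

Our results are expressed through the following sequences. Let $A_0=0$ and
$$s_k=\sqrt{\frac{1+2A_{k-1}/c_k}{\kappa}},\qquad a_k=c_k(1+s_k),\qquad A_k=A_{k-1}+a_k,\qquad \rho_k=1+\kappa s_k.\tag{2.6}$$
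We shall prove that $R_f/A_n$ is the best possible guarantee in the following class of methods.

**Definition 2.1.** An *$n$-step method* knows $h$ and $x^0$. At step $k=1,\dots,n$ it selects a point $y^k\in\mathbb R^d$ and a parameter $c>0$, and it receives $Q_c(y^k)$ and $f(Q_c(y^k))$. It then returns an arbitrary point $\hat x\in\mathbb R^d$. Each choice is a measurable function of the earlier answers and of a random seed. The method *respects* $(c_1,\dots,c_n)$ if its $k$th parameter never exceeds $c_k$.

No span condition is imposed, and computations involving only $h$ are not counted. We use some standard facts (see [3] and [14, Theorem 2.1.5]).

**Lemma 2.2.** *Let $\omega:\mathbb R^d\to\mathbb R$ be convex and differentiable.*

(i) *$D_\omega(x,y)+D_\omega(y,z)-D_\omega(x,z)=\langle\nabla\omega(z)-\nabla\omega(y),x-y\rangle$.*

(ii) *If $\nabla\omega$ is $m$-Lipschitz with $m>0$, then $D_\omega(x,y)\ge\|\nabla\omega(x)-\nabla\omega(y)\|^2/(2m)$. Hence $\langle\nabla\omega(x)-\nabla\omega(y),x-y\rangle\ge\|\nabla\omega(x)-\nabla\omega(y)\|^2/m$.*

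(iii) *If $h\in\mathcal H(1,\kappa)$, then $h-\frac12\|\cdot\|^2$ is convex and has a $(\kappa-1)$-Lipschitz gradient.*

If $x=Q_c(y)$, the optimality condition and (ii) give
$$g:=\frac{\nabla h(y)-\nabla h(x)}{c}\in\partial f(x),\qquad \langle g,y-x\rangle\ge\frac cL\|g\|^2.\tag{2.7}$$

**Lemma 2.3.** *One has*
$$\max\Bigl\{\sigma_n,\frac{\gamma_n^2}{2\kappa}\Bigr\}\le A_n\le\Bigl(\sqrt{\sigma_n}+\frac{\gamma_n}{\sqrt{2\kappa}}\Bigr)^2.\tag{2.8}$$

*Proof.* We have $a_k\ge c_k$. Squaring each term shows that
$$\sqrt{A_{k-1}}+\sqrt{c_k/(2\kappa)}\le\sqrt{A_k}\le\sqrt{A_{k-1}+c_k}+\sqrt{c_k/(2\kappa)}.$$
The lower bounds follow by summation. For $b\ge0$, the inequality $A_{k-1}\le(\sqrt{\sigma_{k-1}}+b)^2$ implies $A_{k-1}+c_k\le(\sqrt{\sigma_k}+b)^2$. The upper bound follows by induction. □

*Remark 2.4 (scaling).* Let $h\in\mathcal H(1,\kappa)$ and $\mu,b>0$. Put $\tilde h(x)=\mu b^2h(x/b)$ and $\tilde f(x)=b^2f(x/b)$. Then $\tilde h\in\mathcal H(\mu,\kappa\mu)$, and the new proximal mapping satisfies $\tilde Q_c(by)=b\,Q_{c/\mu}(y)$. Errors are multiplied by $b^2$ and Bregman distances by $\mu b^2$. Also, $A_n$ is homogeneous of degree one in $(c_1,\dots,c_n)$.

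Section 3 recalls Güler's second scheme. Section 4 contains the new algorithm, the lower bound and the finite convergence theorem. Section 5 compares the optimal rate with (2.3)–(2.5).

## 3. Güler's Algorithm

The optimal Euclidean scheme [2, 5, 9, 10] can be run with the mapping (2.2). We need this version in Section 4.3.

**Algorithm 3.1.**

(i) Choose $x^0$, and set $v^0=x^0$, $\bar A_0=0$.

(ii) At step $k\ge1$, find $\bar a_k>0$ with $\bar a_k^2=2c_k(\bar A_{k-1}+\bar a_k)$, and set $\bar A_k=\bar A_{k-1}+\bar a_k$.

(iii) With $g^k$ given by (2.7), compute
$$y^k=\frac{\bar A_{k-1}x^{k-1}+\bar a_kv^{k-1}}{\bar A_k},\qquad x^k=Q_{c_k}(y^k),\qquad v^k=v^{k-1}-\frac{\bar a_k}{L}g^k .$$

**Lemma 3.2.** *If $h\in\mathcal H(\mu,L)$ and $f(x)<\infty$, then $f(x^n)-f(x)\le L\|x-x^0\|^2/\gamma_n^2$.*

*Proof.* The usual Euclidean argument applies. By (2.7), the increment of $\bar A_k(f(x^k)-f(x))+\frac L2\|x-v^k\|^2$ at step $k$ is at most
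$$\bar A_k\langle g^k,x^k-y^k\rangle+\frac{\bar a_k^2}{2L}\|g^k\|^2\le0 .$$
The sequence $\bar A_k$ is (2.6) with $\kappa=1$, so $\bar A_n\ge\gamma_n^2/2$. □

An estimate in terms of $L\|x-x^0\|^2$, as in [1, Theorem 4.4], is thus available from the Euclidean theory. The Bregman distance in (2.4) can be smaller than $\frac L2\|x-x^0\|^2$ by a factor $\kappa$, and it requires a different analysis.

## 4. Main Result

### 4.1. An Optimal Algorithm

We replace the convex combination defining $y^k$ by a barycenter for a mixture of Bregman and Euclidean distances.

**Algorithm 4.1.**

(i) Choose $x^0$, and set $v^0=x^0$, $A_0=0$.

(ii) At step $k\ge1$, choose $c_k>0$, compute (2.6), and set $\lambda_k=A_{k-1}/a_k$.

(iii) Compute
$$\begin{aligned}
y^k&=\arg\min_y\Bigl\{D_h(y,v^{k-1})+\frac{\lambda_k}{\rho_k}D_h(y,x^{k-1})+\lambda_k\Bigl(1-\frac1{\rho_k}\Bigr)\frac\mu2\|y-x^{k-1}\|^2\Bigr\},\\
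x^k&=Q_{c_k}(y^k),\qquad g^k=\frac{\nabla h(y^k)-\nabla h(x^k)}{c_k},\\
v^k&=\nabla h^*\bigl(\nabla h(v^{k-1})-a_kg^k\bigr).
\end{aligned}\tag{4.1}$$

The problem defining $y^k$ is strongly convex and does not involve $f$. For a separable kernel it splits into scalar problems. The algorithm uses $\mu$ and $L$, but it needs neither $n$ nor the future parameters. For $\kappa=1$ it reduces to Algorithm 3.1.

**Theorem 4.2.** *Let $h\in\mathcal H(\mu,L)$. For all $n\ge1$ and all $x$ with $f(x)<\infty$, Algorithm 4.1 satisfies*
$$f(x^n)-f(x)\le\frac{D_h(x,x^0)}{A_n}.\tag{4.2}$$

*Proof.* Dividing $h$ and all the $c_k$ by $\mu$ changes neither the iterates nor (4.2), so assume $\mu=1$. Put $m=\kappa-1$ and $\psi=h-\frac12\|\cdot\|^2$. Define
$$w^k=\nabla h(v^k)-\nabla\psi(x^k),\qquad E_k=A_k\bigl(f(x^k)-f(x)\bigr)+D_\psi(x,x^k)+\tfrac12\|x-w^k\|^2,$$
where terms multiplied by $A_0=0$ are omitted. Since $w^0=x^0$, we have $E_0=D_h(x,x^0)$. It suffices to show that $E_k\le E_{k-1}$.

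Fix $k$ and drop it from $c,a,s,\rho,\lambda,y,g$. Set
$$t=\lambda/\rho,\qquad u=x^k-y,\qquad p=\nabla\psi(y)-\nabla\psi(x^{k-1}),\qquad q=\nabla\psi(x^k)-\nabla\psi(y).$$
The definitions (2.6) give
$$\kappa s^2=1+2\lambda(1+s),\qquad \lambda=t(1+s+ms).\tag{4.3}$$
Since $cg=-(u+q)$, we have
$$P:=w^{k-1}-w^k=ag+p+q=p-(1+s)u-sq.\tag{4.4}$$
The optimality condition for $y$ is $y-w^{k-1}+\lambda(y-x^{k-1})=-(1+t)p$. Therefore
$$x^k-w^{k-1}+\lambda(x^k-x^{k-1})=(1+\lambda)u-(1+t)p.\tag{4.5}$$

Using $g\in\partial f(x^k)$ and Lemma 2.2(i), the three parts of $E_k-E_{k-1}$ satisfy
$$\begin{aligned}
A_k(f(x^k)-f(x))-A_{k-1}(f(x^{k-1})-f(x))&\le\langle ag,\lambda(x^k-x^{k-1})+x^k-x\rangle,\\
D_\psi(x,x^k)-D_\psi(x,x^{k-1})&=\langle p+q,x^k-x\rangle-D_\psi(x^k,x^{k-1}),\\
\tfrac12\|x-w^k\|^2-\tfrac12\|x-w^{k-1}\|^2&=\langle P,x-w^{k-1}\rangle+\tfrac12\|P\|^2 .
\end{aligned}$$
Add these relations and substitute $ag=P-(p+q)$. Since
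$$\langle p+q,x^k-x^{k-1}\rangle=D_\psi(x^k,x^{k-1})+D_\psi(x^{k-1},x^k),$$
equation (4.5) yields
$$\begin{aligned}E_k-E_{k-1}\le{}&\langle P,(1+\lambda)u-(1+t)p\rangle+\tfrac12\|P\|^2\\&-(1+\lambda)D_\psi(x^k,x^{k-1})-\lambda D_\psi(x^{k-1},x^k).\end{aligned}\tag{4.6}$$

If $m=0$, then $\psi$ is affine and $p=q=0$. The right side of (4.6) is then $\frac12(s^2-1-2\lambda(1+s))\|u\|^2$, which vanishes by (4.3).

Suppose that $m>0$. By Lemma 2.2,
$$\begin{aligned}
D_\psi(x^k,x^{k-1})&=D_\psi(x^k,y)+D_\psi(y,x^{k-1})+\langle p,u\rangle\ge\frac{\|p\|^2+\|q\|^2}{2m}+\langle p,u\rangle,\\
D_\psi(x^{k-1},x^k)&\ge\frac{\|p+q\|^2}{2m}.
\end{aligned}$$
Insert these inequalities and (4.4) into (4.6). This gives $E_k-E_{k-1}\le\Phi$, where $\Phi$ is the quadratic form with the following coefficients. The simplifications use (4.3).

| Term | Coefficient |
|---|---|
| $\Vert u\Vert^2$ | $\frac12(1+s)^2-(1+s)(1+\lambda)=-ms^2/2$ |
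| $\langle u,q\rangle$ | $s^2-s\lambda$ |
| $\Vert q\Vert^2$ | $s^2/2-(1+2\lambda)/(2m)=(2s\lambda-s^2)/(2m)$ |
| $\langle p,u\rangle$ | $(1+s)t$ |
| $\langle p,q\rangle$ | $st-\lambda/m=-(1+s)t/m$ |
| $\Vert p\Vert^2$ | $-\frac12-t-(1+2\lambda)/(2m)$ |

With $e=u-q/m$, this reads
$$\Phi=-\frac{ms^2}2\|e\|^2+(1+s)t\langle p,e\rangle-\Bigl(\frac12+t+\frac{1+2\lambda}{2m}\Bigr)\|p\|^2-s\lambda\langle q,e\rangle .$$
Lemma 2.2(ii) gives $\langle q,e\rangle\ge0$, and (4.3) gives
$$0\le(1+s)t=\frac{\kappa s^2-1}{2(1+\kappa s)}\le s.$$
Hence $\Phi\le-\bigl(ms\|e\|-\|p\|\bigr)^2/(2m)\le0$. □

### 4.2. The Matching Lower Bound

One scalar kernel, depending only on $\kappa$, serves for every $n$ and every sequence of parameters. Let
$$h_\kappa(x)=\sum_{i=1}^d\phi(x_i),\qquad
\phi(t)=\begin{cases}\kappa t^2/2,&|t|\le1,\\ t^2/2+(\kappa-1)(|t|-\frac12),&|t|\ge1.\end{cases}\tag{4.7}$$
Then $h_\kappa\in\mathcal H(1,\kappa)$. In this subsection $h=h_\kappa$ and $x^0=0$, so that $D_h(x,x^0)=h(x)$.

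**Theorem 4.3.** *Let $\kappa\ge1$, $n\ge1$ and $0<\varepsilon<1$.*

(a) *Given $c_1,\dots,c_n>0$, there are a dimension $d$ and a finite family of closed proper convex functions on $\mathbb R^d$, with common finite values of $f(0)$, $f_*$ and $R_f>0$, having the following property. For every method that respects $(c_1,\dots,c_n)$, some member of the family satisfies, with probability at least $1-\varepsilon$,*
$$f(\hat x)-f_*\ge(1-\varepsilon)\frac{R_f}{A_n}.\tag{4.8}$$

(b) *Given $0<\underline c\le\bar c$, there is a dimension $d$ such that every deterministic $n$-step method that chooses its parameters adaptively in $[\underline c,\bar c]$ satisfies (4.8) for some $f$ with $R_f>0$. Here $A_n$ is computed from the parameters actually chosen.*

The ingredients of the construction have precedents. Maxima of shifted coordinates go back to Nemirovski and Yudin [15], and random hidden directions are used against proximal oracles in [16]. A sum of Huber and quadratic terms is part of the kernel in [12]. Placing each new piece on a small coordinate of the query is also done in [13]. Here we use blocks of coordinates, with sizes and slopes chosen to reproduce (2.6).

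Fix $0<\eta<1$, numbers $F_0>F_1>\dots>F_n>F_{n+1}=0$, and disjoint nonempty sets $S_1,\dots,S_{n+1}\subset\{1,\dots,d\}$. Put
$$G_k=F_{k-1}-F_k,\qquad r_k=F_{k-1}/G_k,\qquad x^*=\sum_{k=1}^{n+1}r_k\mathbf 1_{S_k}.$$
Take $B\ge2\|x^*\|$ and $C=\{x:x\ge0,\ \|x\|\le B\}$. For $1\le k\le n+1$ define
$$f_k(x)=\max\Bigl\{0,\ \max_{j\le k}\,\max_{i\in S_j}\,(F_{j-1}-G_jx_i)\Bigr\}\quad(x\in C),\qquad f_k(x)=\infty\quad(x\notin C).\tag{4.9}$$
The objective is $f=f_{n+1}$. It satisfies $f(0)=F_0$, $f_*=0$ and
$$X^*=\{x\in C:x\ge x^*\},\qquad R_f=\sum_{k=1}^{n+1}|S_k|\,\phi(r_k).\tag{4.10}$$

Let $M=\lceil B^2/\eta^2\rceil$ and assume $d\ge M$. Denote by $T(y)$ the set of indices of the $M$ largest coordinates of $y$, with ties broken by index. If $x\in C$, then any $M$ coordinates of $x$ include one that is at most $\eta$.

**Lemma 4.4.** (i) *Let $k\le n$, $T(y)\cap S_k=\emptyset$ and $0<cG_k\le(1-\eta)\kappa|S_k|$. Then $f$ and $f_k$ give the same proximal point and the same function value in answer to the query $(y,c)$.*

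(ii) *If $T(\hat x)\cap S_{n+1}=\emptyset$, then $f(\hat x)\ge(1-\eta)F_n$.*

*Proof.* (i) Let $x$ be the proximal point for $f_k$. The constraints defining $C$ satisfy Slater's condition. Hence there are $\nu\ge0$ and vectors $\pi,\zeta\ge0$ such that
$$\phi'(x_i)+\nu x_i=\phi'(y_i)+\pi_i+\zeta_i,\qquad \zeta_ix_i=0\quad(1\le i\le d),\qquad \sum_{i\in S_k}\pi_i\le cG_k .$$
Here $-\pi/c$ is a subgradient of the maximum in (4.9). The function $\Lambda(t)=\phi'(t)+\nu t$ is strictly increasing and equals $(\kappa+\nu)t$ on $[0,1]$.

Choose $l\in T(y)$ with $x_l\le\eta$, and choose $i\in S_k$ with $\pi_i\le(1-\eta)\kappa$. Since $i\notin T(y)$,
$$\phi'(y_i)\le\phi'(y_l)\le\Lambda(x_l)\le(\kappa+\nu)\eta .$$
If $x_i>0$, then $\zeta_i=0$, and so $\Lambda(x_i)\le(\kappa+\nu)\eta+(1-\eta)\kappa\le\Lambda(1)$. Thus $x_i\le1$ in all cases, and $f_k(x)\ge F_{k-1}-G_k=F_k$.

On $C$, every affine piece with $j>k$ is at most $F_{j-1}\le F_k$. Therefore $f(x)=f_k(x)$. Since $f\ge f_k$ everywhere, $x$ is also the proximal point for $f$.

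(ii) We may assume $\hat x\in C$. Some $l\in T(\hat x)$ has $\hat x_l\le\eta$, so $\hat x_i\le\eta$ for all $i\in S_{n+1}$. The claim follows because $G_{n+1}=F_n$. □

**Lemma 4.5.** *Fix $\eta$ and the $F_k$. Let $N_1,\dots,N_{n+1}$ be positive integers with $c_kG_k\le(1-\eta)\kappa N_k$ for $k\le n$. In a suitable dimension there is a finite family of objectives (4.9) with $|S_k|=N_k$ having the following property. For every method that respects $(c_1,\dots,c_n)$, some member satisfies $f(\hat x)\ge(1-\eta)F_n$ with probability at least $1-\eta$.*

*Proof.* Take $B=2(\sum_kN_kr_k^2)^{1/2}$, $J=\lceil(n+1)M/\eta\rceil$ and $d=J\sum_kN_k$. Partition the coordinates so that each $k$ has $J$ candidate blocks of size $N_k$. Choose each $S_k$ uniformly among its candidates, independently of the other blocks and of the seed.

Consider an auxiliary run in which the $k$th query is answered using $f_k$. If necessary, extend the rules of the method measurably to histories that cannot otherwise occur. Denote the queries of this run by $y^1,\dots,y^n$ and its output by $y^{n+1}$.

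The point $y^k$ depends only on the seed and on $S_1,\dots,S_{k-1}$. The set $T(y^k)$ meets at most $M$ candidate blocks, so it meets $S_k$ with probability at most $M/J$. Hence, with probability at least $1-\eta$, we have $T(y^k)\cap S_k=\emptyset$ for all $k\le n+1$.

On this event, Lemma 4.4(i) and induction show that the auxiliary run is the true run on $f$. Lemma 4.4(ii) then gives the error bound. By averaging, some fixed choice of the blocks has the stated property. □

*Proof of Theorem 4.3.* (a) Take $\eta=\varepsilon/3$ and set $F_k=(1-1/\rho_k)F_{k-1}$ for $k\le n$. Then $G_k=F_{k-1}/\rho_k$ and $r_k=\rho_k$ for $k\le n$, while $r_{n+1}=1$. Choose $F_0$ so large that
$$\sum_{k=1}^{n+1}\phi(r_k)\le\eta\,2^{-n}A_nF_0.\tag{4.11}$$
Since $\rho_k\ge2$, the right side is at most $\eta A_nF_n$. Apply Lemma 4.5 with
$$N_k=\Bigl\lceil\frac{c_kG_k}{(1-\eta)\kappa}\Bigr\rceil\quad(k\le n),\qquad N_{n+1}=1.$$

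It remains to estimate $R_f$. By (2.6),
$$(\rho_k-1)^2=\kappa\Bigl(1+\frac{2A_{k-1}}{c_k}\Bigr),\qquad a_k(\rho_k-1)=c_k\rho_k+2A_{k-1}.$$
The first identity gives
$$\phi(\rho_k)=\frac\kappa2+\kappa(\rho_k-1)+\frac{(\rho_k-1)^2}2=\frac\kappa{c_k}(c_k\rho_k+A_{k-1}).$$
Combining this with the second identity, we obtain
$$A_kF_k-A_{k-1}F_{k-1}=G_k\bigl(a_k(\rho_k-1)-A_{k-1}\bigr)=\frac{c_kG_k}{\kappa}\,\phi(\rho_k).\tag{4.12}$$
Summing (4.12) and using (4.10) and (4.11) gives
$$R_f\le\frac{A_nF_n}{1-\eta}+\sum_{k=1}^{n+1}\phi(r_k)\le\frac{1+\eta}{1-\eta}A_nF_n .$$
Therefore $(1-\eta)F_n\ge(1-3\eta)R_f/A_n$, which proves (a).

(b) The numbers $\rho_k$ and $A_n$ are continuous and positive on the compact set $[\underline c,\bar c]^n$. Hence one value of $F_0$ satisfies (4.11) for all possible parameters. With this $F_0$, all the $N_k$ have a common integer bound $\bar N$, and $\|x^*\|$ is uniformly bounded. We can therefore fix $B$, $M$ and $d=M+(n+1)\bar N$ in advance.

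The numbers $F_k,G_k,N_k$ depend only on $c_1,\dots,c_k$. After the query $(y^k,c_k)$, choose a set $S_k$ of size $N_k$ outside $T(y^k)\cup S_1\cup\dots\cup S_{k-1}$, and answer using $f_k$. After the output, choose $S_{n+1}$ in the same way using $T(\hat x)$. By Lemma 4.4, all answers agree with the final function $f$, and $f(\hat x)\ge(1-\eta)F_n$. The estimate of $R_f$ is the same as in (a). □

**Corollary 4.6.** *For all $0<\mu\le L$, $R>0$ and $c_1,\dots,c_n>0$,*
$$\sup_{d,\ h\in\mathcal H(\mu,L),\ x^0}\ \ \inf_{\text{methods}}\ \ \sup_{f:\ R_f\le R}\ \mathbb E\bigl[f(\hat x)-f_*\bigr]=\frac R{A_n},\tag{4.13}$$
*where the infimum is over the methods that respect $(c_1,\dots,c_n)$.*

*Proof.* Theorem 4.2 gives the upper bound. For the lower bound, apply Theorem 4.3(a) to the parameters $c_k/\mu$. Then rescale by Remark 2.4, choosing $b$ so that $R_f=R$. The expected error is at least $(1-\varepsilon)^2R/A_n$, and $\varepsilon$ is arbitrary. □

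### 4.3. Finite Convergence

Finite termination at sharp minima was proved by Ferris [17] for the quadratic kernel and by Kiwiel [18] for Bregman kernels. We determine how many steps it requires. The upper bound uses the familiar device of restarting under sharpness (see [19]).

**Definition 4.7.** The function $f$ has a *sharp minimum with modulus* $\tau>0$ if $f(x)\ge f_*+\tau\operatorname{dist}(x,X^*)$ for all $x$.

**Theorem 4.8.** *Let $0<\mu\le L$ and $c,\tau,R>0$ be known, and put*
$$Z=\frac{LR}{(c\tau)^2},\qquad K=\min\bigl\{Z^{1/3},(\kappa Z)^{1/4}\bigr\}.$$
*Consider the objectives that have a sharp minimum with modulus $\tau$ and satisfy $R_f\le R$.*

(a) *For every $h\in\mathcal H(\mu,L)$, a deterministic method with constant parameter $c$ returns a point of $X^*$ within $11K+9$ steps.*

(b) *If $1\le n\le K/4-1$ and $0<\varepsilon<1$, there are $d$, $x^0$ and $h\in\mathcal H(\mu,L)$ such that every $n$-step method with parameters at most $c$ returns a point of $X^*$ with probability at most $\varepsilon$ on some such objective.*

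*Proof.* (a) Put $W(x)=L(f(x)-f_*)/(c\tau^2)$. Run Algorithm 4.1 for $n=\lceil2^{1/4}K\rceil$ steps. Either $n^3\ge Z$ or $n^4\ge2\kappa Z$. In both cases, (4.2) and (2.8) give
$$W(x^n)\le Zc/A_n\le n^2\le4^I,\qquad I=\lceil\log_2n\rceil .$$

By Lemma 3.2 and sharpness, $j$ steps of Algorithm 3.1 started at $x$ produce a point $x'$ with $W(x')\le W(x)^2/j^2$. Thus $2^{i+1}$ steps reduce the bound $W\le4^i$ to $W\le4^{i-1}$. Doing this for $i=I,\dots,1$ takes $2^{I+2}-4$ steps and gives a point $x$ with $W(x)\le1$.

Finally let $x^+=Q_c(x)$, with $g\in\partial f(x^+)$ as in (2.7). If $x^+\notin X^*$, sharpness gives $\|g\|\ge\tau$. Then
$$f(x)-f_*>f(x)-f(x^+)\ge\langle g,x-x^+\rangle\ge c\tau^2/L,$$
which contradicts $W(x)\le1$. The total number of steps is $n+2^{I+2}-3\le9n\le11K+9$.

(b) The scaling of Remark 2.4 preserves $Z$, so we may take $\mu=1$. Let $\ell=n+1$ and $G=\kappa/(2c)$. Apply Lemma 4.5 with
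$$\eta=\min\{\varepsilon,1/2\},\qquad F_k=(\ell-k)G,\qquad N_k=1.$$
On some member of the resulting family, the method misses $X^*$ with probability at least $1-\varepsilon$. Since $r_k=\ell-k+1$, every member satisfies
$$R_f=\sum_{j=1}^\ell\phi(j)\le\frac{\ell^3+\kappa\ell^2}2 .$$

We now verify sharpness. For $x\in C$, let $x'$ be the coordinatewise maximum of $x$ and $x^*$. Then $\delta:=\|x'-x\|\le\sqrt\ell\,f(x)/G$. Put $\theta=\delta/(\delta+B/2)$ and $x''=(1-\theta)x'+\theta x^*$. We have $x''\ge x^*$ and
$$\|x''\|\le(1-\theta)(B+\delta)+\theta B/2=B,$$
so $x''\in X^*$. Moreover $\|x''-x\|\le\delta+3\theta B/2\le4\delta$. Thus the minimum is sharp with modulus $\tau_0=G/(4\sqrt\ell)$.

Since $\ell\le K/4$,
$$\frac{\kappa R_f}{(c\tau_0)^2}=\frac{64\,\ell R_f}\kappa\le32\Bigl(\ell^3+\frac{\ell^4}\kappa\Bigr)\le32\Bigl(\frac Z{64}+\frac Z{256}\Bigr)<Z.$$
Rescaling with $b=\tau/\tau_0$ makes the modulus equal to $\tau$ and gives $R_f\le R$. □

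## 5. Convergence Rate of the Optimal Method

The minimax error $R/A_n$ has two regimes, separated by the size of $\kappa\sigma_n/\gamma_n^2$.

**Theorem 5.1.** (a) *For all $n$, $\kappa$ and $c_1,\dots,c_n$,*
$$\frac12\le\frac{A_n}{\sigma_n+\gamma_n^2/(2\kappa)}\le2 .$$

(b) *If $\kappa\sigma_n/\gamma_n^2\to0$, then $R/A_n\sim2\kappa R/\gamma_n^2$. If $\kappa\sigma_n/\gamma_n^2\to\infty$, then $R/A_n\sim R/\sigma_n$.*

(c) *Let $c_k=c$, $\kappa\to\infty$ and $n/\kappa\to t\in(0,\infty)$. Then $A_n/(c\kappa)\to\xi^2/2$, where $\xi>0$ solves $\xi-\log(1+\xi)=t$.*

*Proof.* Parts (a) and (b) follow from (2.8).

For (c), the recursion (2.6) gives $s_1=\kappa^{-1/2}$ and $\kappa(s_{k+1}^2-s_k^2)=2(1+s_k)$. Put $\Psi(s)=s-\log(1+s)$, so that $\Psi'(s)=s/(1+s)$. Integrating over $[s_k,s_{k+1}]$ and using $1+\log z\le z$, we get
$$1-\log\frac{1+s_{k+1}}{1+s_k}\le\frac{1+s_k}{1+s_{k+1}}\le\kappa\bigl(\Psi(s_{k+1})-\Psi(s_k)\bigr)\le1 .$$
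Summation gives
$$n-\log(1+s_{n+1})\le\kappa\bigl(\Psi(s_{n+1})-\Psi(s_1)\bigr)\le n.$$
The upper inequality shows that $s_{n+1}$ stays bounded. Hence $\Psi(s_{n+1})\to t$, and so $s_{n+1}\to\xi$. Finally, $A_n/(c\kappa)=(s_{n+1}^2-1/\kappa)/2$. □

Letting $\kappa\to\infty$ with $n$ fixed shows that no method can improve the constant in (2.3) uniformly over all kernels. For a constant parameter, acceleration brings no first-order gain in the worst case while $n=o(\kappa)$. At $n=4\kappa$ the earlier bounds (2.3) and (2.5) coincide. There $\xi>5.9$, so for large $\kappa$ the guarantee of Algorithm 4.1 is smaller than both by a factor greater than four.

**Corollary 5.2.** *If $\kappa\le2$, Algorithm 4.1 satisfies (2.4) for all $h\in\mathcal H(\mu,L)$, all parameters and all $\alpha>0$.*

*If $\kappa>2$ and $n$ is large enough, there is a dimension in which the following holds for all sufficiently large $\alpha$. With $h=h_\kappa$, $x^0=0$ and $c_k=1$, no $n$-step method has an output satisfying (2.4) for every $f$, even in expectation.*

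*Proof.* If $\kappa\le2$, then $A_n\ge\gamma_n^2/4$, and Theorem 4.2 applies.

If $\kappa>2$ and $c_k=1$, then $A_n/n^2\to1/(2\kappa)<1/4$. For large $n$ we can therefore choose $\varepsilon$ with $(1-\varepsilon)^2/A_n>4/n^2$. On the family of Theorem 4.3(a), the right side of (2.4) equals
$$\frac{4F_0}{\alpha n^2}+\frac{4R_f}{n^2}.$$
For large $\alpha$ this is less than $(1-\varepsilon)^2R_f/A_n$, which bounds the worst expected error from below. □

The kernel $h_\kappa$ is a Bregman function with zone $\mathbb R^d$, and its gradient is Lipschitz and surjective. The scheme of [1] is a method in the sense of Definition 2.1. Hence Theorem 4.3 of [1] does not hold as stated, and no change of its momentum rule can restore it.

## 6. Conclusion

Over all dimensions and all kernels with Euclidean condition number at most $\kappa$, the minimax error after $n$ exact Bregman proximal steps is $R/A_n$. Algorithm 4.1 attains it at every iteration, and randomization cannot improve it. For a constant parameter and known problem constants, reaching a sharp minimum takes on the order of $1+\min\{Z^{1/3},(\kappa Z)^{1/4}\}$ steps in the worst case. Our lower bounds use a large dimension and the kernel (4.7). We have not determined the optimal rates in a fixed dimension or with inexact proximal steps.
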